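# Sharp Resolution of Confidence Diagrams for Contextual Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence diagram reports the pairs of models in which one is certified to beat the other at every prompt. We determine, with the exact leading constant, the smallest margin at which a valid diagram can certify all pairs that have this margin. For $n$ models scored in polynomially many contexts $m$ under standard Gaussian noise, the answer is
$$2\sqrt{2\log n}+2\sqrt{\log\big(n\max\{n,m\}\big)}.$$
Thus $n$ contexts are no harder than one, and the cost starts to grow at $m=n$. The lower bound is built from Ruzsa–Szemerédi graphs. The matching procedure weights each comparison using the other models, and no rule with a common critical value can match it. We extend both bounds to the nonparametric contextual Bradley–Terry–Luce model of Wang, Han, Fang, Wang and Lu. This shows that their pairwise separation rate is the optimal rate for the whole diagram, and identifies the optimal constant.

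## 1 Introduction

The relative quality of two large language models (LLMs) depends on the prompt, so a domain usually supports only a partial order of the models. Wang et al. (2024) proposed to report this order through a *confidence diagram*. With a prescribed probability, every relation in the diagram holds at every prompt. They construct the diagram from simultaneous bands for smooth scores in a contextual Bradley–Terry–Luce (BTL) model.

The empty diagram is always valid, so coverage must be accompanied by a measure of content. We use the *resolution*: the smallest $\delta$ such that a valid diagram can contain every pair whose score gap is at least $\delta$ throughout the domain. Wang et al. give a sufficient gap for testing one pair. They give no lower bound, and their result on the diagram concerns coverage only.

A union bound suggests an answer. Suppose the domain has $m$ effectively independent contexts. A false relation needs only one witness context, so validity involves $n^2$ events. A true relation must survive the noise in every context, so power involves $n^2m$ events. We show that this count is correct for rules with a common critical value, but not for the problem itself. The second number should be $n\max\{n,m\}$.

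The saving arises because the $n^2$ gaps are differences of only $n$ scores. To explain a small observed gap by a true reversal, one must move the score of a model. This also moves its gaps with all its other rivals, and those gaps can be used to weight the explanation. The hardest instances for $m>n$ remove this information by arranging the close pairs in each context as an induced matching.

### 1.1 Motivating Applications

**Example 1.1 (Subject-wise leaderboards).** A benchmark scores $n$ models on $m$ subjects. A user wants to know which models can be replaced by another without loss on any subject. Our results give the number of evaluations per subject needed to find all replacements with a given margin. To first order, this number does not grow with $m$ while $m\le n$.

**Example 1.2 (Continuous prompts).** Prompts are embedded in $d$ dimensions, and each model takes part in about $N$ comparisons. With twice differentiable scores, there are about $N^{d/(d+4)}$ effective contexts. The optimal constant changes form at $N=n^{1+4/d}$.

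### 1.2 Major Contributions

Write $m=n^{\gamma+o(1)}$ and
$$\Delta_*(\gamma)=\sqrt2+\sqrt{1+\max\{1,\gamma\}}. \tag{1}$$

- We prove that below the normalized margin $\Delta_*(\gamma)$, every procedure fails with probability tending to one in the worst case (Theorem 4.1).
- We give a polynomial-time procedure for finitely many contexts that has finite-sample coverage and succeeds above $\Delta_*(\gamma)$ (Theorem 4.2).
- We attain the lower bound in the nonparametric BTL model, which determines its exact minimax resolution (Theorem 4.3).
- With finitely many contexts, we show that the best common critical value needs margin $\sqrt2+\sqrt{2+\gamma}$. The step-down rule of Wang et al. needs $2\sqrt{2+\gamma}$ (Proposition 4.4).

### 1.3 Literature Review

The closest work is Wang et al. (2024), whose diagram uses the step-down method of Romano and Wolf (2005). Later work inverts simultaneous intervals for score differences to obtain prompt-specific ranks (Avelar Menendez et al., 2026), task-specific ranks under low-rank structure (Li et al., 2026), and Pareto frontiers (Han et al., 2026). For scores without context, Chen et al. (2022) find the sharp threshold for top-$K$ recovery. Gao et al. (2023) and Liu et al. (2023) study inference in that setting, and the latter also prove lower bounds for testing ranking properties. We know of no earlier determination of the minimax resolution for dominance across a growing set of contexts.

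Several of our tools are established ones.

- Using one witness per false relation is the intersection–union principle (Berger, 1982).
- Computing a weight from data independent of its $p$-value is the idea behind cross-weighting (Ignatiadis and Huber, 2021).
- Exact sup-norm constants through extremal problems go back to Korostelev (1993), Donoho (1994), and Lepski and Tsybakov (2000). Linear tests between convex hypotheses are treated by Goldenshluger et al. (2015).
- Our one-context lower bound adapts the usual argument for exact support recovery (see Butucea et al., 2018).
- The graphs of Ruzsa and Szemerédi (1978) are a known source of lower bounds in property testing (Fischer et al., 2002; Yoshida, 2026).

The new elements are the threshold (1), the weights that attain it, and the use of induced matchings to show that it is sharp.

### 1.4 Paper Organization

Section 2 defines the problem, Section 3 gives the procedures, and Section 4 states the results. Section 5 tabulates the constants. Complete proofs are in Appendices A and B.

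### 1.5 Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\psi(x)=e^x/(1+e^x)$. For an array, $\|\cdot\|_\infty$ is the largest absolute entry. Limits are taken as $n\to\infty$, and $c,C$ are positive constants that may change between appearances. Throughout,
$$\tau=\frac1{2\sqrt{\log n}},\qquad R=\log^2n,\qquad \|(u,v)\|_*=\sqrt{2(u^2+v^2)}.$$

## 2 Model and Problem Formulation

### 2.1 Preference scores

The prompt domain $\Omega$ is $[0,1]^d$ with opposite faces identified. This removes boundary effects from the constant. Fix $M>0$ and $\kappa>1$. The class $\Theta_n$ consists of all $\theta=(\theta_1,\dots,\theta_n)$ such that each $\theta_i:\Omega\to\mathbb R$ has an $M$-Lipschitz gradient, $\sum_i\theta_i=0$, and $|\theta_i-\theta_j|\le\log\kappa$. Put $\nu=\psi'(\log\kappa)=\kappa/(1+\kappa)^2$.

### 2.2 Pairwise comparisons

The comparison graph is Erdős–Rényi with edge probability $p$. Each edge $(i,j)$ receives $L$ independent prompts from a density $f_X$. At prompt $x$, model $j$ wins with probability $\psi(\theta_j(x)-\theta_i(x))$, independently of the other comparisons. Put $N=npL$.

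### 2.3 Resolution of a diagram

Define
$$\mathbf H(\theta)=\{(i,j):\theta_j>\theta_i\text{ on }\Omega\},\qquad \mathbf H_\delta(\theta)=\{(i,j):\theta_j-\theta_i\ge\delta\text{ on }\Omega\}.$$
A *diagram* $\widehat{\mathbf H}$ is a set of ordered pairs computed from the data, possibly with randomization. It *covers* if $\widehat{\mathbf H}\subseteq\mathbf H(\theta)$. It *succeeds at margin $\delta$* if
$$\mathbf H_\delta(\theta)\subseteq\widehat{\mathbf H}\subseteq\mathbf H(\theta).$$

Let $\mathcal C$ be the set of functions on $\mathbb R^d$ with $1$-Lipschitz gradient. Set
$$\mathcal C_0=\{\phi\in\mathcal C:\phi(0)\le0\},\qquad \mathcal C_1=\{\phi\in\mathcal C:\phi\ge1\},\qquad \omega_d=\inf_{\phi_0\in\mathcal C_0,\ \phi_1\in\mathcal C_1}\|\phi_1-\phi_0\|_{2}.$$
With $f_*=\min_\Omega f_X$, we measure margins on the scale
$$\delta_n(\Delta)=\left(\frac{4\Delta^2(2M)^{d/2}}{\omega_d^2\,\nu f_*}\cdot\frac{\log n}{npL}\right)^{2/(d+4)}.$$
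For $\delta=\delta_n(\Delta)$, the bandwidth $h=\sqrt{\delta/(2M)}$ satisfies
$$N\nu f_*\delta^2h^d\omega_d^2=4\Delta^2\log n. \tag{2}$$

### 2.4 Finitely many contexts

The *array model* is
$$Y_{ik}=\mu_{ik}+Z_{ik},\qquad i\in[n],\ k\in[m], \tag{3}$$
where $\mu$ is unrestricted and the $Z_{ik}$ are independent $N(0,\tau^2)$. Success is defined as above, with $[m]$ in place of $\Omega$. A margin $\Delta$ equals $2\Delta\sqrt{\log n}$ standard deviations, which converts (1) into the formula in the abstract.

To allow for smoothing bias later, we include a known offset $a$. For any array $U$ and $i\ne j$, write
$$U^{ij}_k=U_{jk}-U_{ik}-a.$$
A pair $(i,j)$ is *null* if $\min_k\mu_k^{ij}\le0$, and *$\Delta$-separated* if $\min_k\mu^{ij}_k\ge\Delta$. The array model itself has $a=0$.

## 3 Method

### 3.1 Certification with Finitely Many Contexts

Choose $\bar\gamma\ge1$ with $m\le n^{\bar\gamma}$, and put
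$$\Delta_0=\sqrt2+\sqrt{1+\bar\gamma},\qquad t_1=\Delta_0-\sqrt{\bar\gamma}>\sqrt2,\qquad t_2=\Delta_0-1.$$
For an array $U$ and a tolerance $\sigma\in\mathbb R$, define
$$J_U^\sigma(i,k)=\big\{j\ne i:\ U_k^{ij}\le2\tau+\sigma,\ \ \#\{l:U_l^{ij}\le t_1-\sigma\}\le2R\big\},$$
$$S_U^\sigma(i,j)=\big\{l:\ J_U^\sigma(i,l)\ne\emptyset,\ \ U_l^{ij}\le t_2+\sigma\big\}.$$
The set $J$ contains the rivals that cross $i$ at context $k$ and are well above it in almost all other contexts. The set $S$ contains the contexts where such a crossing occurs and $j$ is also near $i$. Our weights are
$$w_U^\sigma(i,j,k)=\frac{1\{j\in J_U^{-\sigma}(i,k)\}}{n^2\,|J_U^\sigma(i,k)|}\ \sum_{j'\ne i}\frac{1\{k\in S_U^{-\sigma}(i,j')\}}{|S_U^\sigma(i,j')|}, \tag{4}$$
for $\sigma\ge0$, with $0/0=0$. In words, each rival $j'$ spreads one unit of credit over $S(i,j')$. The credit arriving at context $k$ is then shared among the rivals that cross $i$ there.

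> **Algorithm 1 (Weighted certification).**
>
> **Input:** an array $\widetilde Y$, an offset $a$, an exponent $\bar\gamma$, and a level $\beta\in(0,1)$.
>
> 1. A *candidate* for the pair $(i,j)$ is a triple $(k,u,v)$ with $v-u\le a$. Let $V$ be $\widetilde Y$ with entries $(i,k)$ and $(j,k)$ replaced by $u$ and $v$.
> 2. Compute $\tilde r=\|(\widetilde Y_{ik}-u,\widetilde Y_{jk}-v)\|_*$ and $\hat w=\max\{n^{-2},\,w_V^{2\tau}(i,j,k),\,w_{-V}^{2\tau}(j,i,k)\}$.
> 3. Discard the candidate if $n^{-(\tilde r-2\tau)_+^2}\le\beta\hat w/6$.
>
> **Output:** certify each pair whose candidates are all discarded.

For fixed $(i,j,k)$, the two data-dependent weights are step functions of $u$ and of $v$ respectively, each with $O(n)$ steps. The algorithm therefore reduces to polynomially many projections in the plane.

### 3.2 Score Estimation

We now convert comparison data into an array. The conversion uses the following kernel.

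**Lemma 3.1.** *We have $0<\omega_d<\infty$. For each $\eta\in(0,1)$, there are an even, compactly supported $K$ with $\|K\|_2\le1$ and a number $a_K$ such that*
$$\int K\phi\le a_K\quad(\phi\in\mathcal C_0),\qquad \int K\phi\ge a_K+(1-\eta)\omega_d\quad(\phi\in\mathcal C_1).$$

Let $\gamma$ be the exponent in Assumption 4.3 below, and fix $\Delta>\Delta_*(\gamma)$. Choose $\bar\gamma>\max\{1,\gamma\}$, $\eta\in(0,1)$ and $\epsilon\in(0,1/4]$ such that
$$(1-\eta)^2\Delta\ge\Delta_*(\bar\gamma)+3\epsilon. \tag{5}$$
Take $\delta$ and $h$ as in (2). Partition $\Omega$ into cubic bins $Q_l$ with centers $x_l$ and side $b=1/\lceil h^{-1}\log n\rceil$. Put $T=\lfloor(1-\eta)f_*Lb^d\rfloor$.

For an edge $e=(i,j)$, let $W$ count the wins of $j$ among the first $T$ comparisons in $Q_l$. Let $\hat q$ be $W/T$ clipped to $[\frac1{1+\kappa},\frac\kappa{1+\kappa}]$. With an independent standard normal $\zeta_{el}$, set
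$$\ell_{el}=\sum_{t=1}^{W}\frac1t-\sum_{t=1}^{T-W}\frac1t+\frac{\zeta_{el}}{\sqrt T}\sqrt{\frac1\nu-\frac1{\hat q(1-\hat q)}}. \tag{6}$$
The sums estimate the log-odds with exponentially small bias, and the last term equalizes the variances.

Let $\mathsf B$ be the incidence matrix, so that $(\mathsf B\theta)_e=\theta_j-\theta_i$, and let $\mathcal L=\mathsf B^\top\mathsf B$. We use the least-squares scores $\hat\theta(l)=\mathcal L^+\mathsf B^\top\ell_{\cdot l}$, as in Jiang et al. (2011). Define
$$K_{kl}=\int_{Q_l}h^{-d}K\Big(\frac{x-x_k}h\Big)dx,\qquad \Gamma=\frac{(1-\eta)\Delta}{\omega_d},\qquad \Sigma=\frac{\Gamma^2\sum_lK_{kl}^2}{\delta^2T\nu}\,\mathcal L^+.$$
The matrix $\Sigma$ does not depend on $k$. With independent $\zeta'_k\sim N(0,\tau^2I-\Sigma)$, the array is
$$\widetilde Y_{\cdot k}=\frac\Gamma\delta\sum_lK_{kl}\,\hat\theta(l)+\zeta'_k. \tag{7}$$

### 3.3 Confidence Diagram for Ranking

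> **Algorithm 2 (Confidence diagram).**
>
> 1. If the graph is disconnected, some edge has fewer than $T$ prompts in some bin, or $\Sigma\not\preceq\tau^2I$, return $\emptyset$. Otherwise compute (7).
> 2. Greedily color the bins so that the windows $\{l:K_{kl}\ne0\}$ are disjoint within each color. This takes $O(\log^dn)$ colors.
> 3. Run Algorithm 1 on the columns of each color, with $a=\Gamma a_K+\epsilon$ and $\beta=(\log n)^{-d-1}$.
> 4. Keep the pairs certified in every run.
>
> **Output:** their transitive closure, or $\emptyset$ if they contain a cycle.

## 4 Theory

### 4.1 Assumptions

These assumptions concern only the BTL model.

**Assumption 4.1 (Prompt density).** The density $f_X$ is fixed and Lipschitz, and $f_*>0$.

**Assumption 4.2 (Sample size).** For some $c_0>0$, we have $np\ge n^{c_0}$ and $LN^{-d/(d+4)}\ge n^{c_0}$.

**Assumption 4.3 (Effective number of contexts).** We have $\frac d{d+4}\cdot\frac{\log N}{\log n}\to\gamma\in(0,\infty)$.

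Assumption 4.2 is the sample-size condition of Wang et al. at the rate-optimal bandwidth. Assumption 4.3 says that $h^{-d}=n^{\gamma+o(1)}$. Every $\gamma>0$ is possible: take $np=n^s$ with $0<s<\min\{1,4\gamma/d\}$.

### 4.2 Lower Bound

**Theorem 4.1.** *Let $0<\Delta<\Delta_*(\gamma)$.*

*(a) In the array model with $m=n^{\gamma+o(1)}$ and $\gamma\ge0$,*
$$\sup_{\widehat{\mathbf H}}\ \inf_\mu\ \mathbb P_\mu\big(\widehat{\mathbf H}\text{ succeeds at margin }\Delta\big)\to0.$$

*(b) Under Assumptions 4.1–4.3,*
$$\sup_{\widehat{\mathbf H}}\ \inf_{\theta\in\Theta_n}\mathbb P_\theta\big(\widehat{\mathbf H}\text{ succeeds at margin }\delta_n(\Delta)\big)\to0.$$

In particular, a diagram with uniform coverage $1-\alpha$ contains all pairs with this margin with worst-case probability at most $\alpha+o(1)$. The instances have infinitely differentiable scores and strict reversals, so the result does not depend on how ties are treated.

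*Proof sketch.* One context suffices when $\gamma\le1$. For $\gamma>1$, take a graph with $n^{2-o(1)}$ edges that splits into $n^{1-o(1)}$ induced matchings. Assign each context to one matching. Each edge then poses its own independent search problem over about $m/n$ contexts. The full proof is in Appendix A.1.

### 4.3 Validity and Power of the Weighted Certification

**Theorem 4.2.** *Let $Y$ follow (3), let $\widetilde Y$ be any random array on the same probability space, and put $\mathcal A=\{\|\widetilde Y-Y\|_\infty\le\tau\}$. Run Algorithm 1 on $\widetilde Y$.*

*(a) For all $n\ge2$, $m$ and $\mu$,*
$$\mathbb P(\mathcal A\text{ holds and some null pair is certified})\le\beta.$$

*(b) Fix $\bar\gamma\ge1$ and $\epsilon\in(0,1/4]$, and let $\beta=n^{-o(1)}$. There is $c>0$ such that, for large $n$ and uniformly in $\mu$, $a$ and $m\le n^{\bar\gamma}$,*
$$\mathbb P\big(\mathcal A\text{ holds and some }(\Delta_*(\bar\gamma)+\epsilon)\text{-separated pair is not certified}\big)\le n^{-c}.$$

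Taking $\widetilde Y=Y$ and $\beta=1/\log n$ shows that Theorem 4.1(a) is sharp.

*Proof sketch.* Suppose a separated pair has an undiscarded candidate. Let $r_0$ and $r_1$ be the distances from the observation to the candidate and to the truth. Union bounds give only $r_0^2\le2$ and $r_1^2\le2+\bar\gamma$, up to small errors. We pair (4) with a second set of weights, used only in the analysis, so that the numbers of nearby rivals cancel in the product. For candidates that move the two scores by comparable amounts, this gives $r_0^2+r_1^2\le3+\bar\gamma$. The remaining candidates are too far away. The full proof is in Appendix A.2.

### 4.4 Optimality of the Confidence Diagram

**Theorem 4.3.** *Under Assumptions 4.1–4.3, for every $\Delta>\Delta_*(\gamma)$, the output of Algorithm 2 satisfies*
$$\inf_{\theta\in\Theta_n}\mathbb P_\theta\big(\widehat{\mathbf H}\text{ succeeds at margin }\delta_n(\Delta)\big)\to1.$$

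*Proof.* See Appendix A.3.

Together with Theorem 4.1(b), this shows that the minimax resolution is $1+o(1)$ times
$$\left[\frac{4(2M)^{d/2}}{\omega_d^2\,\nu f_*\,N}\left(\sqrt{2\log n}+\sqrt{\log\big(n\max\{n,N^{d/(d+4)}\}\big)}\right)^2\right]^{2/(d+4)}.$$

### 4.5 The Cost of a Common Critical Value

In the array model, a *threshold rule* has the form $\{(i,j):\min_kY^{ij}_k>\hat c\}$, where $\hat c$ may depend on all the data.

The step-down rule of Wang et al. has this form. With exact quantiles in place of the bootstrap, it takes $\hat c$ to be the $(1-\alpha)$-quantile of the largest noise difference over all contexts and all pairs not yet certified. It repeats until no pair is added.

**Proposition 4.4.** *Let $m=n^{\gamma+o(1)}$ with $\gamma>0$, and fix $\alpha\in(0,1)$.*

*(a) If $\Delta<\sqrt2+\sqrt{2+\gamma}$, the worst-case success probability of every threshold rule at margin $\Delta$ tends to zero. If the inequality is reversed, it tends to one for a suitable constant $\hat c$.*

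*(b) The worst-case success probability of the step-down rule tends to zero if $\Delta<2\sqrt{2+\gamma}$, and to one if $\Delta>2\sqrt{2+\gamma}$.*

*Proof.* See Appendix A.4.

## 5 Numerical Values of the Constants

At a fixed score gap, the required sample size is proportional to the square of the normalized margin. The table evaluates the three squared thresholds in the array model.

| $\gamma$ | Optimal | Best threshold rule | Step-down rule |
|---|---|---|---|
| $\downarrow0$ | 8 | 8 | 8 |
| $1/2$ | 8 | 8.97 | 10 |
| $1$ | 8 | 9.90 | 12 |
| $2$ | 9.90 | 11.66 | 16 |
| $7$ | 18 | 19.49 | 36 |

The sample size of the step-down rule can thus be reduced by the factor $4(2+\gamma)/\Delta_*(\gamma)^2$, and by no more. This factor is $3/2$ at $m=n$ and tends to $4$ as $\gamma\to\infty$.

These are asymptotic worst-case statements. Our analysis of the weights loses powers of $\log n$, and we make no claim of better power for small $n$. Algorithm 2 also requires $M$, $\kappa$ and $f_*$ to be known.

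## Appendix A. Proof of Theorems in Section 4

### A.1 Proof of Theorem 4.1

We use two published results.

*Behrend (1946).* The set $[n_0]$ has a subset of size at least $n_0e^{-C\sqrt{\log n_0}}$ with no nonconstant three-term arithmetic progression.

*Gärtner–Ellis lower bound* (a case of Dembo and Zeitouni, 1998, Theorem 2.3.6). Let $\rho>0$, and suppose $\log\mathbb Ee^{\lambda\Lambda_n}=(\rho\lambda(\lambda-1)+o(1))\log n$ for every real $\lambda$. Then, for each open interval $I$ and each $x$ in its closure,
$$\mathbb P(\Lambda_n/\log n\in I)\ge n^{-(x+\rho)^2/(4\rho)-o(1)}. \tag{8}$$

We also need the following lemma, proved in Appendix B.

**Lemma A.1.** *For every $\omega'>\omega_d$, there are smooth functions $\phi_0,\phi_1$ and constants $c_1<1$, $\varrho$ and $C_0$ with the following properties. Both gradients are $c_1$-Lipschitz, $\phi_0=\phi_1=C_0$ for $|x|\ge\varrho$, and*
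$$\phi_1\ge1,\qquad\phi_0(0)<0,\qquad C_0+\phi_0\ge2,\qquad\|\phi_1-\phi_0\|_2=\omega'.$$

Fix $\Delta_1\in(\Delta,\Delta_*(\gamma))$ close to $\Delta_*(\gamma)$.

**Step 1: a common structure for both models.** Let $A$ and $B$ be disjoint sets of *active* models with $|A|+|B|\le n/\log n$. We construct $m=n^{\gamma+o(1)}$ cells. A *site* consists of an active model and a cell, and is in one of three states: *idle*, *tight* or *crossed*. Every assignment of states will give an admissible parameter with the following properties.

**(P1)** Let $i\in A$ and $j\in B$. If in every cell their sites are both tight or at least one is idle, then $(i,j)$ has the required margin. If their sites are both crossed in some cell, their order is strictly reversed somewhere.

**(P2)** After possibly revealing extra data, the observations split into independent blocks. There is one block for each site, whose law depends only on the state of that site, and one block whose law is fixed. The log-likelihood ratio $\Lambda$ of crossed against tight satisfies, uniformly over sites,
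$$\log\mathbb E_{\rm tight}\,e^{\lambda\Lambda}=\big(\tfrac12\Delta_1^2\lambda(\lambda-1)+o(1)\big)\log n\qquad\text{for each }\lambda\in\mathbb R. \tag{9}$$

*Array model.* The cells are the contexts. Give the idle, tight and crossed states the values $3\Delta_1$, $\Delta$ and $\Delta-\Delta_1$. Let $\mu_{ik}$ be half the value for $i\in B$, minus half the value for $i\in A$, and zero for inactive $i$. Then (P1) is immediate. The tight and crossed means differ by $\Delta_1\sqrt{\log n}$ standard deviations, which gives (9).

*BTL model.* Apply Lemma A.1 with $\omega'=\omega_d\Delta_1/\Delta$, and take $\delta,h$ from (2). The cells are disjoint balls of radius $\varrho h$, with centers $x_k$ within distance $1/\log n$ of a minimizer of $f_X$. There is room for $n^{\gamma+o(1)}$ of them.

For an active model $i$, let $\Phi_i(x)$ equal $\phi_1((x-x_k)/h)$ on its tight cells, $\phi_0((x-x_k)/h)$ on its crossed cells, and $C_0$ elsewhere. Define
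$$\vartheta_i=\begin{cases}\log\kappa-\sqrt\delta-\delta\Phi_i/2,&i\in A,\\ \log\kappa-\sqrt\delta+\delta\Phi_i/2,&i\in B,\\ 0,&\text{otherwise},\end{cases}\qquad\quad\theta_i=\vartheta_i-\frac1n\sum_j\vartheta_j.$$
The gradient of $\theta_i$ has Lipschitz constant at most $c_1M(1+1/\log n)$. For large $n$, all $\vartheta_i$ take values in $[0,\log\kappa]$. Hence $\theta\in\Theta_n$ for large $n$, and (P1) follows from Lemma A.1.

For a comparison of two active models at prompt $x$, reveal independent exponential variables with rates $e^{\vartheta_i(x)}$ and $e^{\vartheta_j(x)}$. Declaring the model with the smaller variable the winner reproduces the BTL outcome. Conditionally on the graph and the prompts, the observations now split as in (P2).

Let $g=\phi_1-\phi_0$. By Bernstein's inequality and Assumption 4.2, the following hold with probability tending to one:

- every active model has $(1+o(1))np$ inactive neighbors and $o(np)$ active neighbors;
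- for every edge and cell, the sum of $g((x-x_k)/h)^2$ over the prompts $x$ of that edge is $(1+o(1))Lf_*h^d\omega'^2$.

The law of the design does not involve $\theta$, so we may condition on such a design.

Changing a site from tight to crossed shifts its score at $x$ by an amount $\varsigma$ with $|\varsigma|=\frac\delta2|g((x-x_k)/h)|$. By Taylor expansion, a comparison with an inactive model contributes $(\frac12\lambda(\lambda-1)\nu+o(1))\varsigma^2$ to the left side of (9). An exponential variable contributes $\lambda\varsigma-\log(1-\lambda+\lambda e^\varsigma)=O(\varsigma^2)$. The total is
$$\big(\tfrac12\lambda(\lambda-1)+o(1)\big)\,\nu\,\frac{\delta^2}4\,Nf_*h^d\omega'^2.$$
By (2), this is (9).

It remains to find a prior on the states under which every diagram fails with probability tending to one.

**Step 2: the case $\gamma\le1$.** Here $\Delta_1^2<8$. Take $|A|=|B|=\lfloor n/(2\log n)\rfloor$. Make each site in the first cell tight or crossed by an independent fair coin, and leave all other sites idle.

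Put $\varepsilon=(1-\Delta_1^2/8)/4$. Call a model *ambiguous* if its site in the first cell has $|\Lambda|<\varepsilon\log n$. By (8) with $\rho=\Delta_1^2/2$ and $x=0$, each model is independently ambiguous with probability at least $n^{4\varepsilon-1-o(1)}$. With probability tending to one, we can therefore form at least $n^{3\varepsilon}$ disjoint pairs of ambiguous models in $A\times B$.

Given the data and any randomization, the states are independent. Each state of an ambiguous model has posterior probability at least $n^{-\varepsilon}/2$. Including a pair is an error if both sites are crossed, and omitting it is an error if both are tight. The posterior probability of success is thus at most
$$(1-n^{-2\varepsilon}/4)^{n^{3\varepsilon}}\to0.$$

**Step 3: the case $\gamma>1$.** Let $n_0=\lfloor n/(5\log n)\rfloor$, and let $\mathcal B\subset[n_0]$ be a Behrend set. Take $A$ and $B$ to be disjoint copies of $[2n_0]$ and $[3n_0]$. Following Ruzsa and Szemerédi, define the matchings
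$$\mathcal M_z=\{(z+t,\ z+2t):t\in\mathcal B\},\qquad z\in[n_0].$$
An edge determines both $z$ and $t$, so the union of the matchings has $n_0|\mathcal B|=n^{2-o(1)}$ edges. Each matching is induced in this union. Indeed, if $(z+t,z+2t')$ is an edge with $t,t'\in\mathcal B$, then $2t'-t\in\mathcal B$, which forces $t=t'$.

Assign $m_0=\lfloor m/n_0\rfloor=n^{\gamma-1+o(1)}$ different cells to each matching. In a cell assigned to $\mathcal M_z$, make the vertices of $\mathcal M_z$ tight. Leave all other sites idle. Now toss an independent fair coin for each edge. On heads, choose one of the $m_0$ cells of its matching uniformly, and make both endpoints crossed there.

In a cell not assigned to its own matching, an edge has an idle endpoint, because the matchings are induced. By (P1), a successful diagram therefore contains exactly those edges whose coins show tails. Different edges use disjoint sets of sites. By (P2), success thus requires solving $n^{2-o(1)}$ independent binary testing problems.

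For one edge, let $P$ and $Q$ be the laws of its blocks under tails and heads. Then
$$\frac{dQ}{dP}=\frac1{m_0}\sum_{k=1}^{m_0}e^{\Lambda_k},$$
where each $\Lambda_k$ is the sum of two site log-likelihood ratios. Under $P$, the $\Lambda_k$ are independent and satisfy (8) with $\rho=\Delta_1^2$. Hence
$$\int\min(dP,dQ)\ge P\big(\max_k\Lambda_k\ge\log m_0\big)\ge\tfrac12\min\Big\{1,\ m_0\,n^{-\frac{(\gamma-1+\rho)^2}{4\rho}-o(1)}\Big\}\ge n^{-r^2-o(1)},$$
where $r=(\Delta_1^2-\gamma+1)/(2\Delta_1)$.

The number $r$ increases strictly with $\Delta_1$ and equals $\sqrt2$ at $\Delta_1=\sqrt2+\sqrt{1+\gamma}$. Our choice of $\Delta_1$ therefore gives $r^2<2$. The Bayes error of each problem is $\frac12\int\min(dP,dQ)$. The probability of solving all of them is at most
$$\big(1-n^{-r^2-o(1)}\big)^{n^{2-o(1)}}\to0.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.2

Put $r_{ijk}=\|(Z_{ik},Z_{jk})\|_*$. The variable $n^{-r_{ijk}^2}$ is distributed as $e^{-\chi_2^2/2}$, so it is uniform on $(0,1)$.

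#### Proof of (a)

Summing (4) over $j$, then $k$, then $i$ gives
$$\sum_{i,j,k}w^0_U(i,j,k)\le1\qquad\text{for every }U. \tag{10}$$
If $\|U-V\|_\infty\le\tau$, corresponding gaps differ by at most $2\tau$. Then $J_V^{-2\tau}\subseteq J_U^0\subseteq J_V^{2\tau}$, and the same inclusions hold for $S$. Hence
$$w_V^{2\tau}\le w_U^0. \tag{11}$$

For each null pair, fix a context $k=k(i,j)$ with $\mu^{ij}_k\le0$. Consider the arrays $U$ that agree with $Y$ outside the entries $(i,k)$ and $(j,k)$, and are within $\tau$ of $\mu$ in those two entries. Let $\underline w_{ij}$ and $\underline w'_{ij}$ be the minima of $w_U^0(i,j,k)$ and $w^0_{-U}(j,i,k)$ over these arrays. Both minima are independent of $(Z_{ik},Z_{jk})$.

The array $Y$ is itself among these arrays when $|Z_{ik}|,|Z_{jk}|\le\tau$. That event has probability above $4/9$, so $\mathbb E\underline w_{ij}\le\frac94\mathbb Ew_Y^0(i,j,k)$. By (10), the sum of $\mathbb E\underline w_{ij}$ over null pairs is at most $9/4$. The same holds for $\underline w'_{ij}$.

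Suppose $\mathcal A$ holds and a null pair is certified. Then its candidate $(k,\mu_{ik},\mu_{jk})$ is discarded. For this candidate $(\tilde r-2\tau)_+\le r_{ijk}$, so (11) gives
$$n^{-r_{ijk}^2}\le\frac\beta6\big(n^{-2}+\underline w_{ij}+\underline w'_{ij}\big).$$
The left side is uniform and independent of the right side. Summing over null pairs bounds the probability by $\frac\beta6(1+\frac94+\frac94)<\beta$. $\blacksquare$

#### Proof of (b)

Here "separated" means $(\Delta_0+\epsilon)$-separated. All $o(1)$ terms are deterministic and uniform, and $n$ is large enough that $4\tau\le\epsilon$. Let $F$ be the distribution function of $N(0,2\tau^2)$. For $x,y\ge0$,
$$F(-x-y)\le F(-x)\,n^{-y^2}. \tag{12}$$

**Step 1: deterministic quantities.** Call $(i,j)$ *tame* if
$$\sum_l\mathbb P(Y_l^{ij}\le t_1-4\tau)\le6R.$$
Let $\mathcal K_i$ be the set of contexts $l$ with $\mu_l^{ij}\le t_1-4\tau$ for some tame pair $(i,j)$. Each such context contributes at least $1/2$ to the sum for that pair, so $|\mathcal K_i|\le12Rn$.

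For a separated pair $(i,j)$, put
$$\mathcal D_{ijk}=\{j':(i,j')\text{ is separated and }\mu_{j'k}\le\mu_{jk}\},\qquad D_{ijk}=|\mathcal D_{ijk}|.$$
Ordering the separated partners of $i$ by $\mu_{jk}$ shows that $\sum_j1/D_{ijk}\le1+\log n$.

Let $\mathcal Z=\tau\mathbb Z\cap[0,\Delta_0+1]$, and define
$$E_{ik}(z)=\sum_{j':\,(i,j')\text{ tame}}\mathbb P(Y_{j'k}-\mu_{ik}-a\le z),\qquad e(z)=1-\min\{1,(\Delta_0-z)_+\}^2.$$
We claim that, for $z\in\mathcal Z$,
$$\sum_k\big(1+E_{ik}(z)\big)\le n^{\bar\gamma+e(z)+o(1)}. \tag{13}$$

This is trivial if $z\ge\Delta_0$. Otherwise, put $x=\min\{1,\Delta_0-z\}$ and
$$\Psi(q)=F\big(F^{-1}(q)+\sqrt{\bar\gamma}-x+4\tau\big).$$
The shift is nonnegative, so $\Psi'$ is a decreasing Gaussian likelihood ratio. Thus $\Psi$ is increasing and concave, with $\Psi(0)=0$. Since $z\le t_1+\sqrt{\bar\gamma}-x$, Jensen's inequality gives, for a tame pair,
$$\sum_k\mathbb P(Y_k^{ij'}\le z)\le\sum_k\Psi\big(\mathbb P(Y_k^{ij'}\le t_1-4\tau)\big)\le n^{\bar\gamma}\,\Psi(6Rn^{-\bar\gamma})\le n^{\bar\gamma-x^2+o(1)}.$$
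The last inequality uses $F^{-1}(6Rn^{-\bar\gamma})=-\sqrt{\bar\gamma}+o(1)$. The event $Z_{ik}\ge0$ has probability $1/2$ and is independent of $Y_{j'k}$, so
$$\mathbb P(Y_{j'k}-\mu_{ik}-a\le z)\le2\,\mathbb P(Y_k^{ij'}\le z).$$
Summing over $j'$ and adding $m\le n^{\bar\gamma}$ proves (13).

For separated pairs, define the auxiliary weights
$$\pi_{ijk}(z)=\frac{1+E_{ik}(z)}{n\,D_{ijk}\sum_l(1+E_{il}(z))}.$$
For each $z$, their total is at most $1+\log n$.

**Step 2: a good event.** Consider the following three conditions.

**(G1)** For all indices and all $z\in\mathcal Z$, each count $C$ in the following list satisfies $C\le2\mathbb EC+R$ and $\mathbb EC\le2C+R$:
$$\#\{l:Y_l^{ij}\le t_1\pm4\tau\},\qquad\#\{l\in\mathcal K_i:Y_l^{ij}\le t_2+4\tau\},$$
$$\#\{j'\in\mathcal D_{ijk}:Z_{j'k}\le0\},\qquad\#\{j':(i,j')\text{ tame},\ Y_{j'k}-\mu_{ik}-a\le z\}.$$

**(G2)** If $(i,j)$ is tame and $Y_l^{ij}\le6\tau$, then $l\in\mathcal K_i$.

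**(G3)** For all separated $(i,j)$, all $k$ and all $z\in\mathcal Z$,
$$n^{-r_{ijk}^2}\ge n^{-\epsilon}\max\{n^{-2-\bar\gamma},\ \pi_{ijk}(z)\}.$$

Condition (G1) concerns polynomially many sums of independent indicators. By the Chernoff bounds, each fails with probability at most $2e^{-R/8}$.

For (G2), let $(i,j)$ be tame and $l\notin\mathcal K_i$. Then (12) gives
$$\mathbb P(Y_l^{ij}\le6\tau)\le n^{-(t_1-10\tau)^2}\,\mathbb P(Y_l^{ij}\le t_1-4\tau).$$
So (G2) fails with probability at most $6Rn^{2-(t_1-10\tau)^2}$. This is polynomially small because $t_1>\sqrt2$.

By a union bound, (G3) fails with probability at most $n^{-\epsilon}(1+|\mathcal Z|(1+\log n))$.

With probability at least $1-n^{-c}$, these conditions hold both for $(Y,\mu)$ and for $(-Y,-\mu)$. From now on we assume this and $\mathcal A$.

**Step 3: an undiscarded candidate.** Suppose a separated pair $(i,j)$ has an undiscarded candidate $(k,u,v)$. Put
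$$s'=u-\mu_{ik},\qquad s=\mu_{jk}-v,\qquad r_0=\|(Y_{ik}-u,Y_{jk}-v)\|_*,\qquad r_1=r_{ijk}.$$
Then
$$s+s'\ge\Delta_0+\epsilon,\qquad\sqrt{2(s^2+s'^2)}\le r_0+r_1. \tag{14}$$
Negating the arrays and exchanging $i$ with $j$ swaps $s$ with $s'$ and preserves $\hat w$. We may therefore assume $s'\ge s$.

Because the candidate is not discarded and $\beta=n^{-o(1)}$,
$$r_0^2\le\log_n(1/\hat w)+o(1)\le2+o(1). \tag{15}$$
By (G3), $r_1^2\le2+\bar\gamma+\epsilon$. Hence
$$r_0+r_1\le\Delta_0+\frac{1+\epsilon}{2\sqrt2}+o(1)\le\Delta_0+\frac12.$$
Together with (14) and $\Delta_0\ge2\sqrt2$, this gives
$$0<s'\le\Delta_0+\tfrac12,\qquad s\le\tfrac12\Delta_0+\tfrac14\le t_2-3\tau. \tag{16}$$
Choose $z\in\mathcal Z$ with $s'+5\tau\le z\le s'+6\tau$.

**Step 4: the candidate has a large weight.** Outside column $k$, the gaps of $V$ and $Y$ differ by at most $2\tau$. We bound each factor in $w_V^{2\tau}(i,j,k)$.

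(i) *The leading indicator equals one.* By separation and (12), the count $\#\{l:Y_l^{ij}\le t_1+4\tau\}$ has mean at most $mn^{-\bar\gamma}\le1$. By (G1), $\#\{l:V_l^{ij}\le t_1+2\tau\}\le R+3\le2R$. Also $V_k^{ij}\le0$. Hence $j\in J_V^{-2\tau}(i,k)$.

(ii) *Crossing rivals are tame.* Suppose $j'\in J_V^{2\tau}(i,l)$ for some $l$. Then $\#\{l':Y_{l'}^{ij'}\le t_1-4\tau\}\le2R+1$. By (G1), this count has mean at most $5R+2\le6R$, so $(i,j')$ is tame. If $l\ne k$, we also have $Y_l^{ij'}\le6\tau$, so (G2) gives $l\in\mathcal K_i$.

(iii) *The size of $J$.* Each $j'\in J_V^{2\tau}(i,k)\setminus\{j\}$ satisfies $Y_{j'k}-\mu_{ik}-a\le s'+5\tau\le z$. By (ii) and (G1),
$$|J_V^{2\tau}(i,k)|\le1+2E_{ik}(z)+R\le2R\,(1+E_{ik}(z)).$$

(iv) *The size of $S$.* Let $(i,j')$ be separated. By (ii), each $l\ne k$ in $S_V^{2\tau}(i,j')$ lies in $\mathcal K_i$ and has $Y_l^{ij'}\le t_2+4\tau$. By (12), the number of contexts with these two properties has mean at most $|\mathcal K_i|/n\le12R$. Thus (G1) gives $|S_V^{2\tau}(i,j')|\le26R$.

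(v) *Many rivals give credit to $k$.* Let $j'\in\mathcal D_{ijk}\setminus\{j\}$ have $Z_{j'k}\le0$. Using $v\le u+a$ and (16),
$$V_k^{ij'}\le\mu_{jk}+\tau-u-a\le s+\tau\le t_2-2\tau.$$
By (i), $k\in S_V^{-2\tau}(i,j')$. The same conclusion holds for $j'=j$. By (G1), the number of rivals found in this way is at least
$$\max\{1,\ D_{ijk}/4-R/2\}\ge D_{ijk}/(4R).$$

Combining (i)–(v) gives
$$\hat w\ge\frac{D_{ijk}}{208R^3\,n^2\,(1+E_{ik}(z))}.$$
Both $D_{ijk}$ and $1+E_{ik}(z)$ cancel when we multiply by $\pi_{ijk}(z)$. By (13),
$$\hat w\,\pi_{ijk}(z)\ge n^{-3-\bar\gamma-e(z)-o(1)}.$$
Now (15), (G3) and the Lipschitz continuity of $e$ yield
$$r_0^2+r_1^2\le3+\bar\gamma+e(s')+\epsilon+o(1). \tag{17}$$

**Step 5: a contradiction.** The function $r\mapsto r+\sqrt{Q-r^2}$ increases on $[0,\sqrt{Q/2}]$, and the right side of (17) exceeds $4$. Therefore (15) and (17) give
$$(r_0+r_1)^2\le\Big(\sqrt2+\sqrt{1+\bar\gamma+e(s')+\epsilon}\Big)^2+o(1)\le\Delta_0^2+2e(s')+2\epsilon+o(1). \tag{18}$$
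The second inequality holds because $(\sqrt2+\sqrt y)^2$ has derivative at most $2$ for $y\ge2$.

If $s'\le\Delta_0-1$, then $e(s')=0$. But (14) gives $(r_0+r_1)^2\ge(\Delta_0+\epsilon)^2\ge\Delta_0^2+5\epsilon$, which contradicts (18).

If $s'>\Delta_0-1$, put $x=(\Delta_0-s')_+\in[0,1)$, so that $e(s')=1-x^2$. We have $s'\ge\Delta_0-x$, and (14) gives $|s|\ge x$. Hence
$$(r_0+r_1)^2\ge2x^2+2(\Delta_0-x)^2=\Delta_0^2+(\Delta_0-2x)^2\ge\Delta_0^2+(2\sqrt2-2x)^2.$$
Finally,
$$(2\sqrt2-2x)^2-2(1-x^2)=6x^2-8\sqrt2\,x+6\ge\tfrac23.$$
Since $2\epsilon\le1/2$, this again contradicts (18). So every separated pair is certified. $\blacksquare$

### A.3 Proof of Theorem 4.3

The following lemma is proved in Appendix B.

**Lemma A.2.** *Let $W\sim\mathrm{Bin}(T,q)$ with $q\in[\frac1{1+\kappa},\frac\kappa{1+\kappa}]$, and define $\ell$ by (6). On an extension of the probability space,*
$$\ell=\psi^{-1}(q)+\frac{\xi}{\sqrt{T\nu}}+r,$$
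*where $\xi\sim N(0,1)$, $|\mathbb Er|\le Ce^{-cT}$, and $\|r\|_{L^s}\le C_sT^{-3/4}$ for every $s\ge2$.*

**Step 1: the design.** Assumption 4.2 gives $T\ge n^{c_0/2}$ for large $n$. There are $n^{\gamma+o(1)}\le n^{\bar\gamma}$ bins. By scalar Chernoff bounds, with probability tending to one, every edge has at least $T$ prompts in every bin and all degrees are $(1+o(1))np$.

On $\mathbf 1^\perp$, the matrix $\mathcal L$ has mean $npI$ and is a sum of independent positive semidefinite matrices of norm at most $2$. For $t\in(0,1)$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) places its eigenvalues in $[(1-t)np,(1+t)np]$ with probability at least $1-2ne^{-t^2np/6}$. So we may also assume that these eigenvalues are $(1+o(1))np$.

Condition on such a graph and on the bin containing each prompt. The Cauchy–Schwarz inequality gives $\sum_lK_{kl}^2\le(b/h)^d$. By (2),
$$\Sigma\preceq\frac{(1+o(1))\,\Gamma^2}{(1-\eta)\delta^2h^dN\nu f_*}\,I=(1-\eta+o(1))\,\tau^2I.$$
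Thus Algorithm 2 does not stop at its first step.

**Step 2: Gaussian approximation.** The win counts are independent binomials. For $e=(i,j)$, the success probability in $Q_l$ is the $f_X$-weighted average of $\psi(\theta_j-\theta_i)$ over that bin. This function has a bounded Lipschitz gradient. The weighted centroid of the bin is within $O(b^2)$ of $x_l$, because $f_X$ is Lipschitz. The probability is therefore $\psi(\theta_j(x_l)-\theta_i(x_l))+O(b^2)$.

Applying Lemma A.2 independently to each $(e,l)$ gives
$$\ell_{el}=(\mathsf B\theta(x_l))_e+\iota_{el}+\frac{\xi_{el}}{\sqrt{T\nu}}+r_{el}. \tag{19}$$
Here $\iota_{el}=O(b^2)$ is deterministic and absorbs the mean of the remainder, so the $r_{el}$ are centered.

Let $Y$ be the array (7) computed with all $r_{el}$ deleted. Each column is Gaussian with covariance $\Sigma+(\tau^2I-\Sigma)=\tau^2I$. Columns of the same color are independent. Each color therefore follows (3), with $\mu=\mathbb EY$.

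An entry of $\widetilde Y-Y$ has the form $\sum\alpha_{el}r_{el}$, where $\sum\alpha_{el}^2=T\nu\Sigma_{ii}\le T\nu\tau^2$. For independent centered variables and $s\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum\alpha_{el}r_{el}\Big\|_{L^s}\le C_s\|\alpha\|_2\max_{e,l}\|r_{el}\|_{L^s}\le C_s'\,\tau T^{-1/4}.$$
Markov's inequality with a large fixed $s$, followed by a union bound, shows that $\|\widetilde Y-Y\|_\infty\le\tau$ with probability tending to one.

**Step 3: the means.** Let $d_{\max}$ be the largest degree and put $P=I-\mathcal L/d_{\max}$. This matrix is stochastic and has operator norm at most $1/2$ on $\mathbf 1^\perp$. For $y\perp\mathbf 1$,
$$\|\mathcal L^+y\|_\infty\le\frac1{d_{\max}}\sum_{t\ge0}\|P^ty\|_\infty\le\frac{\|y\|_\infty}{d_{\max}}\sum_{t\ge0}\min\{1,\sqrt n\,2^{-t}\}\le\frac{C\log n}{d_{\max}}\|y\|_\infty.$$
Taking $y=\mathsf B^\top\iota_{\cdot l}$ shows that the terms $\iota_{el}$ change $\hat\theta(l)$ by $O(b^2\log n)=o(\delta)$ in each coordinate.

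Fix $i,j,k$. Put $G=\theta_j-\theta_i$, extended periodically, and $\phi(x)=G(x_k+hx)/\delta$. Then $\phi\in\mathcal C$. Both $K$ and the bins are symmetric about the evaluation point, so the linear part of $\phi$ contributes to neither $\int K\phi$ nor its discretization. The rest of $\phi$ has gradient of norm at most $|x|$. Hence the discretization error is $O(b/h)$, and uniformly in $\theta,i,j,k$,
$$\mu_{jk}-\mu_{ik}=\Gamma\int K\phi+o(1).$$

If $(i,j)\in\mathbf H_\delta(\theta)$, then $\phi\in\mathcal C_1$ for every $k$. Lemma 3.1 and (5) give
$$\mu_k^{ij}\ge(1-\eta)^2\Delta-\epsilon-o(1)\ge\Delta_*(\bar\gamma)+\epsilon.$$
So the pair is separated in every color.

If $(i,j)\notin\mathbf H(\theta)$, then $G\le0$ and $\nabla G=0$ at a minimizer of $G$. At the nearest center $x_k$, we have $G(x_k)\le Mdb^2=o(\delta)$. Since $\phi-\phi(0)_+\in\mathcal C_0$, Lemma 3.1 gives $\mu_k^{ij}\le-\epsilon+o(1)\le0$. So the pair is null in at least one color.

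**Step 4: conclusion.** Apply Theorem 4.2 to each color. The retained pairs fail to lie between $\mathbf H_\delta(\theta)$ and $\mathbf H(\theta)$ with probability at most
$$C(\log n)^d(\beta+n^{-c})+o(1)\to0,$$
uniformly in $\theta$. Because $\mathbf H(\theta)$ is a strict partial order, the output step preserves both inclusions. $\blacksquare$

### A.4 Proof of Proposition 4.4

Let $A$ and $B$ be fixed disjoint sets of at least $n/4$ models each. We first show that
$$\max_{i\in A,\ j\in B,\ k}(Z_{ik}-Z_{jk})\to\sqrt{2+\gamma}\quad\text{in probability}. \tag{20}$$
The upper bound follows from (12) and a union bound, even for the maximum over all pairs. For the lower bound, take $z>0$ with $2<4z^2<2+\gamma$. In one context, the event
$$\max_{i\in A}Z_{ik}>z\quad\text{and}\quad\min_{j\in B}Z_{jk}<-z$$
has probability $n^{2-4z^2+o(1)}$. The contexts are independent, so this occurs in some context with probability tending to one. This proves (20). For a single context, the corresponding limit is $\sqrt2$, by the standard asymptotics of Gaussian maxima.

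(a) Split the models into nearly equal groups $A$, $B$ and $B'$. Give $A$ mean $0$ and $B$ mean $\Delta$ in all contexts. Give $B'$ mean $0$ in the first context and mean $\sqrt2+\sqrt{2+\gamma}+1$ in the others.

Over the null pairs $A\times B'$, the largest value of $\min_kY_k^{ij}$ tends to $\sqrt2$. Over the separated pairs $A\times B$, its smallest value tends to $\Delta-\sqrt{2+\gamma}$. If the second limit is below the first, no threshold succeeds. Otherwise, any constant strictly between the two limits succeeds uniformly in $\mu$. This follows from (12), using one witness for each null pair and all contexts for each separated pair.

(b) By (20), the first critical value is $\sqrt{2+\gamma}+o(1)$. While the critical values are positive, no pair with $Y_{j1}\le Y_{i1}$ is certified. The remaining pairs thus include all pairs from the upper half to the lower half of the first column. By induction and (20), every critical value is $\sqrt{2+\gamma}+o(1)$, uniformly in the data.

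If $\Delta<2\sqrt{2+\gamma}$, the rule therefore misses a pair of $A\times B$ in the instance above with probability tending to one. If $\Delta>2\sqrt{2+\gamma}$, it succeeds by the union bounds in (a). $\blacksquare$

## Appendix B. Proof of Technical Lemmas

If $g$ has a $2$-Lipschitz gradient, then $g(x)$ is within $t^2$ of the average of $g$ over the ball $\mathbb B(x,t)$. In particular,
$$|g(x)|\le1+C\|g\|_{L^2(\mathbb B(x,1))}. \tag{21}$$

### B.1 Proof of Lemma 3.1

Take $\phi_1=1$, and let $\phi_0$ be $1$ minus a sufficiently wide smooth bump of height one. This shows $\omega_d<\infty$. For any admissible pair, $g=\phi_1-\phi_0$ has $g(0)\ge1$. Its average over $\mathbb B(0,1/2)$ is then at least $3/4$, so $\omega_d>0$.

Let $\omega(\varrho)$ be the distance between $\mathcal C_0$ and $\mathcal C_1$ in $L^2(\mathbb B(0,\varrho))$. It is nondecreasing in $\varrho$ and at most $\omega_d$. We claim that it tends to $\omega_d$.

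For $\varrho\ge2$, choose a pair within $1/\varrho$ of this distance. By (21), its difference $g$ is uniformly bounded on the unit ball, and hence $\nabla g(0)$ is bounded. Moreover,
$$1\le\phi_1(0)\le g(0),\qquad|\nabla\phi_1(0)|^2\le2(\phi_1(0)-1).$$
The last inequality follows by evaluating $\phi_1\ge1$ at $-\nabla\phi_1(0)$. Thus both functions have bounded values and gradients at the origin. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a pair in $\mathcal C_0\times\mathcal C_1$. Fatou's lemma gives $\omega_d\le\lim\omega(\varrho)$, which proves the claim.

Choose $\varrho$ with $\omega(\varrho)\ge(1-\eta)\omega_d$. Let $g_*$ be the element of least norm in the closure of the convex set $\mathcal C_1-\mathcal C_0$ in $L^2(\mathbb B(0,\varrho))$. Put $K_0=g_*/\|g_*\|_2$, extended by zero. The projection inequality gives
$$\int K_0(\phi_1-\phi_0)\ge\omega(\varrho)\qquad(\phi_0\in\mathcal C_0,\ \phi_1\in\mathcal C_1).$$
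So $a_K=\sup_{\phi\in\mathcal C_0}\int K_0\phi$ is finite, and $K_0$ satisfies both required inequalities. Both classes are invariant under $x\mapsto-x$. Hence the even kernel $K(x)=\frac12(K_0(x)+K_0(-x))$ satisfies them too. $\blacksquare$

### B.2 Proof of Lemma A.1

Start from a pair in $\mathcal C_0\times\mathcal C_1$ whose difference $g$ has $\|g\|_2<\omega'$. By (21), $g$ is bounded. Put $C_0=1+\|g\|_\infty$, so that $C_0+\phi_0\ge2$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For large $\varrho$, set $\chi(x)=\chi_0(\log|x|/\log\varrho)$, with $\chi(0)=1$. Replace each $\phi_j$ by $\chi\phi_j+(1-\chi)C_0$. For $|x|\ge1$, we have
$$|\phi_j-C_0|\le C|x|^2,\qquad|\nabla\phi_j|\le C|x|,\qquad|\nabla\chi|\le\frac C{|x|\log\varrho},\qquad\|\nabla^2\chi\|\le\frac C{|x|^2\log\varrho}.$$
By the product rule, the new gradients are $(1+C/\log\varrho)$-Lipschitz. The new difference is $\chi g$, and both functions equal $C_0$ outside a ball.

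Next apply $y\mapsto(y-t)/(1-t)$ to both functions and to $C_0$, for a small $t>0$. This makes $\phi_0(0)<0$. Then convolve with a sufficiently narrow, smooth, compactly supported probability density. All these operations preserve $\phi_1\ge1$ and $C_0+\phi_0\ge2$.

For any $\varepsilon>0$, we obtain a smooth pair with $(1+\varepsilon)$-Lipschitz gradients whose difference has norm in $(0,(1+\varepsilon)\|g\|_2]$. Dilate the argument by the factor $\lambda$ that makes this norm equal to $\omega'$. Then
$$\lambda^{d/2}\ge\frac{\omega'}{(1+\varepsilon)\|g\|_2}.$$
For small $\varepsilon$, the resulting Lipschitz constant $(1+\varepsilon)/\lambda^2$ is below one. $\blacksquare$

### B.3 Proof of Lemma A.2

Write $H_w=\sum_{t=1}^w1/t=\int_0^1\frac{1-x^w}{1-x}\,dx$. The binomial generating function gives $\mathbb EH_W=\int_0^q\frac{1-(1-y)^T}y\,dy$. Therefore
$$\mathbb E\ell=\int_{1-q}^q\frac{1-(1-y)^T}y\,dy=\psi^{-1}(q)+O(e^{-cT}).$$

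Evaluate the empirical-process coupling of Komlós et al. (1975) at the point $q$. It provides $\xi'\sim N(0,1)$ such that, with universal constants,
$$\mathbb P\Big(\big|W-Tq-\sqrt{Tq(1-q)}\,\xi'\big|>C\log T+x\Big)\le Ce^{-cx}\qquad(x>0).$$
We take $(W,\xi')$ independent of the variable $\zeta$ in (6).

On the event $|W/T-q|\le1/(2+2\kappa)$, Taylor expansion gives
$$H_W-H_{T-W}=\psi^{-1}(q)+\frac{W/T-q}{q(1-q)}+O\big(T^{-1}+(W/T-q)^2\big).$$
The complementary event has probability at most $2e^{-cT}$, and on it all terms are $O(\log T)$. Replacing $\hat q$ by $q$ in (6) changes the last term by at most $C|\zeta|\sqrt{|\hat q-q|/T}$, which has $L^s$ norm $O(T^{-3/4})$. Consequently
$$\ell=\psi^{-1}(q)+\frac{\xi'}{\sqrt{Tq(1-q)}}+\frac\zeta{\sqrt T}\sqrt{\frac1\nu-\frac1{q(1-q)}}+r,\qquad\|r\|_{L^s}\le C_sT^{-3/4}.$$
The two Gaussian terms are independent, and their sum has variance $1/(T\nu)$. The formula for $\mathbb E\ell$ gives the bound on $\mathbb Er$. $\blacksquare$
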